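# Exact convergence rate of sequential quasi-Monte Carlo backward smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Gerber and Chopin proved that the sequential quasi-Monte Carlo (SQMC) version of forward filtering backward sampling is consistent. Their theorem gives no rate, and it requires a positive lower bound on the model which they conjectured to be unnecessary. We prove this conjecture: boundedness and almost everywhere continuity suffice. We then determine the rate. Consider a non-degenerate Lipschitz model of dimension $d\ge2$ and horizon $T$, and input point sets of discrepancy $\delta$. The worst-case error in the extreme norm has exact order $\delta^{1/d_T}$, where $d_T=d+d^2+\dots+d^{T+1}$, and this order is attained in a model with a polynomial smoothing density. In the same model, every scrambled net of size $M$ gives the backward step a variance of exact order $M^{-1-1/d_T}$, in the worst case over boxes. The results extend to Hölder models. Finally, a rounding operation in the backward weights raises the exponent from $1/d_T$ to $1/\{d(T+1)\}$.

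## 1 Introduction

Smoothing is the estimation of the law of a hidden Markov trajectory $x_{0:T}$ given all the observations. A standard method runs a particle filter and then draws trajectories backwards through the stored particles (Godsill et al., 2004). SQMC (Gerber and Chopin, 2015) drives the filter with low discrepancy point sets, after sorting the particles along the Hilbert curve. The backward pass can be driven in the same way by a point set of dimension $T+1$.

The convergence of this smoother was studied by Gerber and Chopin (2017), henceforth GC. Their main result (Theorem 6 and Corollary 2) is that the simulated trajectories converge to the smoothing distribution in the extreme norm. It assumes Hölder continuity of the forward and backward kernels, and that a product of potentials and transition densities is bounded away from zero. GC conjecture that this last condition can be dropped. No rate is stated.

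Rates have since been obtained for forward algorithms. Gerber et al. (2019) bound the variance of Hilbert-ordered resampling. Li et al. (2022) prove a mean square error of order $N^{-1-4/\{d(d+4)\}}$ for an SQMC filter with $N$ particles and a specially designed point set. Gerber (2025) gives a time-uniform bound for a scalar linear Gaussian filter, and Du et al. (2026) treat array-RQMC Metropolis–Hastings chains. None of these works covers the backward pass, for which we know of no convergence rate and no lower bound.

This paper improves the theorem of GC in two ways, without changing their algorithm. First, it proves consistency with no lower bound and no Hölder condition (Theorem 1). Second, for $\alpha$-Hölder models, it shows that the exact exponent of the backward pass is $1/d_T$, where

$$d_T=d\,(1+\beta+\dots+\beta^T),\qquad \beta=d/\alpha. \tag{1}$$

Theorem 2 is the upper bound, Theorem 3 is the matching lower bound, and Theorem 4 gives both bounds for scrambled nets.

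The upper bound relies on the grid argument of Hlawka and Mück (1972) and Niederreiter and Wills (1975). Grids with geometrically related sides already appear in GC's proofs of their Theorems 3 and 6. We add an estimate of the average displacement of the quantiles, which applies directly to discrete distributions. The lower bounds use a sum of Haar-type functions with disjoint supports, as in Roth (1954). The main new step is to construct such a sum that remains correlated with the output after $T$ passages through the Hilbert curve.

Section 2 describes the model and the algorithm, and Section 3 collects three preliminary estimates. Section 4 contains the main results and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model and notation

Let $T\ge1$ and $\mathcal X=[0,1)^d$. We write $\lambda$ for Lebesgue measure and $|\cdot|$ for the maximum norm. A Feynman–Kac model consists of an initial density $m_0$, transition densities $m_t(x,y)$ and bounded potentials $G_t\geq 0$. It defines the probability measures

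$$\widetilde{\mathbb Q}_t(\mathrm dx_{0:t})=\frac1{Z_t}\,m_0(x_0)G_0(x_0)\prod_{s=1}^tm_s(x_{s-1},x_s)G_s(x_{s-1},x_s)\,\mathrm dx_{0:t},$$

where we assume $Z_T>0$. The smoothing distribution is $\widetilde{\mathbb Q}_T$. The filtering distribution $\mathbb Q_t$ is the last marginal of $\widetilde{\mathbb Q}_t$.

A factor depending only on $y$ cancels from the backward weights. We therefore fix a factorisation

$$m_t(x,y)G_t(x,y)=k_t(x,y)\,g_t(y),\qquad k_t,g_t\ge0,$$

with $k_t$ bounded. For example, $k_t=m_t$ and $g_t=G_t$ when $m_t$ is bounded and $G_t$ depends only on $y$. For a probability measure $\pi$ on $\mathcal X$, let

$$\nu_{t,\pi}(y)=\pi\big(k_t(\cdot,y)\big),\qquad \mathcal M_{t,\pi}(y,\mathrm dx)=\frac{k_t(x,y)\,\pi(\mathrm dx)}{\nu_{t,\pi}(y)},$$

with $\mathcal M_{t,\pi}(y,\cdot)=\pi$ if $\nu_{t,\pi}(y)=0$. We write $\nu_t$ and $\mathcal M_t$ when $\pi=\mathbb Q_{t-1}$. For $t\geq 1$ the density of $\mathbb Q_t$ is proportional to $g_t\nu_t$, and

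$$\widetilde{\mathbb Q}_T(\mathrm dx_{0:T})=\mathbb Q_T(\mathrm dx_T)\prod_{t=1}^T\mathcal M_t(x_t,\mathrm dx_{t-1}).\tag{2}$$

The constants $c,C>0$ may change from line to line. They may depend on the model and on $T$, but not on the sample sizes, the point sets or the scale parameters $\varepsilon,\tau,\eta$ used below.

### 2.2 Extreme norm and point sets

A box is a product of intervals. The extreme norm is $\|\pi-\pi'\|_{\mathrm E}=\sup_B|\pi(B)-\pi'(B)|$, where $B$ ranges over boxes. The empirical measure of a point set $u^{1:N}$ is $\mathcal S(u^{1:N})$, and its discrepancy is $D(u^{1:N})=\|\mathcal S(u^{1:N})-\lambda\|_{\mathrm E}$. As in GC, a QMC point set in dimension $s$ is one with discrepancy $O(N^{-1}(\log N)^s)$.

### 2.3 The Hilbert curve and quantile functions

Let $H:[0,1]\to[0,1]^d$ be the Hilbert curve and $h:\mathcal X\to[0,1]$ its usual right inverse; see Appendix A. For a distribution function $F$ on $[0,1]$ and $u\in\mathbb R$, put

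$$F^{-1}(u)=\inf\{z\in[0,1]:F(z)>u\},\qquad \inf\varnothing=1.$$

The strict inequality prevents $u=0$ from selecting a particle of weight zero.

For a probability measure $\pi$ on $\mathcal X$, let $F_{\pi,h}(z)=\pi(h\le z)$ and $\Psi(\pi,u)=H(F_{\pi,h}^{-1}(u))$. If $U$ is uniform, then $\Psi(\pi,U)$ has law $\pi$.

The Rosenblatt transform $F_{m_t}(x,\cdot)$ lists the successive conditional distribution functions of $m_t(x,\cdot)$. Its inverse $F_{m_t}^{-1}(x,\cdot)$ applies their quantile functions in turn. At $t=0$ the argument $x$ is absent.

### 2.4 The forward and backward passes

The following are Algorithms 2 and 3 of GC. We allow the number $M$ of trajectories to differ from the number $N$ of particles.

**Forward pass.** The inputs are point sets $v_0^{1:N}$ in $[0,1)^d$ and $(u_t^n,v_t^n)_{n\le N}$ in $[0,1)^{1+d}$, for $1\le t\le T$. Set $x_0^n=F_{m_0}^{-1}(v_0^n)$ and, for $t\ge1$,

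$$\hat x_{t-1}^n=\Psi(\widehat{\mathbb Q}_{t-1}^N,u_t^n),\qquad x_t^n=F_{m_t}^{-1}(\hat x_{t-1}^n,v_t^n).$$

Here $\widehat{\mathbb Q}^N_t$ gives $x_t^n$ a weight proportional to $G_t(\hat x_{t-1}^n,x_t^n)$, or to $G_0(x_0^n)$ if $t=0$. Equal weights are used if all these numbers vanish.

**Backward pass.** Write $\nu_t^N$ and $\mathcal M_t^N$ when $\pi=\widehat{\mathbb Q}_{t-1}^N$. For $u\in[0,1)^{T+1}$, define $\Phi(u)=\tilde x_{0:T}$ by

$$\tilde x_T=\Psi(\widehat{\mathbb Q}_T^N,u_T),\qquad \tilde x_{t-1}=\Psi\big(\mathcal M_t^N(\tilde x_t,\cdot),u_{t-1}\big),\quad t=T,\dots,1.$$

Given a point set $\tilde u^{1:M}$, the output is $\tilde x_{0:T}^n=\Phi(\tilde u^n)$, $n\le M$.

The image of $\lambda$ under $\Phi$ is denoted by $\widetilde{\mathbb Q}_T^N$. It is given by (2) with $\widehat{\mathbb Q}_T^N$ and $\mathcal M_t^N$ in place of $\mathbb Q_T$ and $\mathcal M_t$. Let $\delta_F$ be the largest discrepancy of the forward inputs, and put

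$$\delta_B=D(\tilde u^{1:M}),\qquad \mathcal E=\|\mathcal S(\tilde x_{0:T}^{1:M})-\widetilde{\mathbb Q}_T\|_{\mathrm E}.$$

## 3 Preliminary results

The quantitative results use the following assumption, with $\alpha,\kappa\in(0,1]$.

**(R)** For every $t$, the map $F_{m_t}$ is $\kappa$-Hölder in its arguments, $G_t$ and $k_t$ are $\alpha$-Hölder, and $g_t$ is bounded. The density $m_0$ is bounded.

### 3.1 Error of the forward pass

Let $\|f\|_\alpha$ be the sum of the supremum norm and the $\alpha$-Hölder seminorm of $f$. Define

$$\rho=\max_{t\le T}\ \sup_{B,\ \|f\|_\alpha\le1}\big|(\widehat{\mathbb Q}_t^N-\mathbb Q_t)(f1_B)\big|,\qquad \gamma=\frac{\alpha\kappa^d}{2d+\alpha\kappa^d},$$

where $B$ ranges over boxes. The exponent $\gamma$ does not depend on $T$. See Appendix B.1 for the proof of the next bound.

**Proposition 1.** *Under (R), $\rho\le C\delta_F^\gamma$.*

### 3.2 Backward decomposition

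The normalising functions $\nu_t$ may be small. To measure the effect of this, put, for $0<\tau\le1$,

$$e(\tau)=\widetilde{\mathbb Q}_T\Big(\min_{1\le t\le T}\nu_t(x_t)<3\tau\Big)+\frac{\rho}{\tau^2}.$$

**Proposition 2.** *Under (R), we have $e(\tau)\le C\tau+\rho/\tau^2$ and*

$$\|\widetilde{\mathbb Q}_T^N-\widetilde{\mathbb Q}_T\|_{\mathrm E}+\widetilde{\mathbb Q}_T^N\Big(\min_{1\le t\le T}\nu_t^N(x_t)<\tau\Big)\le Ce(\tau).$$

The proof is in Appendix B.2.

### 3.3 Stability of the backward map

For $A\subset[0,1)^{T+1}$ and $\eta=(\eta_0,\dots,\eta_T)$, let $\partial_\eta A$ be the set of $u$ such that

$$\{u'\in[0,1)^{T+1}:|u'_t-u_t|\le\eta_t\text{ for all }t\}$$

meets both $A$ and its complement. A *level-$k$ box* is a box that is a union of half-open dyadic cubes of side $2^{-k}$.

**Proposition 3.** *Assume (R). Let $K\ge1$, $\varepsilon=2^{-k}$ and $0<\tau\le1$, and set*

$$\eta_0=\varepsilon^d,\qquad \eta_t=(\tau\eta_{t-1})^\beta.\tag{3}$$

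*Then, for every level-$k$ box $B\subset\mathcal X^{T+1}$,*

$$\lambda\big(\partial_{K\eta}\Phi^{-1}(B)\big)\le C_K\{\varepsilon+e(\tau)\}.$$

The proof is in Appendix B.3. The recursion (3) is the source of the exponent (1). A change of size $\eta$ in the Hilbert index of $\tilde x_t$ can move $\tilde x_t$ by $\eta^{1/d}$. This can in turn move the next distribution function by $\eta^{\alpha/d}$.

## 4 SQMC backward smoothing

### 4.1 Consistency

**Theorem 1.** *Suppose that, for every $t$, the functions $F_{m_t}^{-1}$, $G_t$ and $k_t$ are continuous Lebesgue almost everywhere. Then $\mathcal E\to0$ along every sequence of inputs for which $\delta_F\to0$ and $\delta_B\to0$.*

See Appendix B.4 for the proof. A similar Riemann integrability condition was used for Markov chain QMC by Chen et al. (2011).

Theorem 1 contains Corollary 2 of GC. Indeed, if $F_{m_t}$ is continuous, then Lemma 1(d) below, applied one coordinate at a time, shows that $F_{m_t}^{-1}$ is almost everywhere continuous. Their potentials are continuous, and their hypothesis (H1) provides a bounded continuous $k_t$. Their Hölder conditions, strict positivity conditions and uniform lower bound are not needed. In particular, their conjecture holds.

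The theorem also covers the stochastic volatility model of their numerical study, which violates the lower bound. After a logistic change of variables, take for $k_t$ the exponential factor of the Gaussian transition density. The potentials are bounded provided no observed coordinate is zero.

### 4.2 Rate of convergence

The sharp rate is obtained under the following non-degeneracy condition.

**(P)** $\inf_y\nu_t(y)>0$ for $1\le t\le T$.

When $k_t=m_t$, this says that the predictive densities are bounded below. Both $m_t$ and $G_t$ may vanish on open sets. The lower bound assumed by GC implies (P), with $g_t=1$.

**Theorem 2.** *Assume (R), and let $N$, $M$ and the input point sets be arbitrary.*

1. *If (P) holds, then*
$$\mathcal E\le C\big(\delta_F^\gamma+\delta_B^{1/d_T}\big).$$
2. *Without (P),*
$$\mathcal E\le C\big(\delta_F^{\gamma/3}+\delta_B^{1/d_T'}\big),\qquad d_T'=d_T+\sum_{t=1}^T\sum_{j=1}^t\beta^j .$$
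*If $d\ge2$, then $d_T'\le2d_T$.*

The proof is in Appendix B.5. For $d=\alpha=1$ we have $d_T=T+1$, which gives the Hlawka–Mück exponent in dimension $T+1$.

### 4.3 Optimality of the exponent

Consider the model

$$m_0=m_t=1,\qquad G_0=1,\qquad G_t(x,y)=1+(x_1-\tfrac12)\,w(y_1),\tag{4}$$

with $k_t=G_t$ and $g_t=1$. Here $x_1$ and $y_1$ are first coordinates. For $\alpha=1$ we take $w(y)=y-\frac12$, so that the smoothing density is a polynomial. For $\alpha<1$ we take the Takagi–Landsberg function

$$w(y)=(1-2^{-\alpha})\sum_{n\ge0}2^{-n\alpha}\operatorname{dist}(2^ny,\mathbb Z).$$

In both cases $|w|\le\frac12$, $\mathbb Q_t=\lambda$ and $\nu_t=1$. Thus (R) holds with $\kappa=1$, and (P) holds. The model also meets the conditions of GC.

**Theorem 3.** *For the model (4) there are $c,C>0$ with the following property. Let $M\ge2$ and*

$$CM^{-1}(\log M)^{T+1/2}\le\delta\le c.$$

*For any forward inputs with $\delta_F\le\delta^{1-1/(2d_T)}$, there is a point set $\tilde u^{1:M}$ with $\delta_B\le\delta$ and*

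$$\mathcal E\ge c\,\delta^{1/d_T}.$$

*This error occurs in the distribution function of a single coordinate of $x_0$.*

The proof is in Appendices B.6 and B.7. It shows that no improvement of the forward pass can remove the backward error. For convex sets and point sets of given discrepancy, a sharpness result of this kind is due to Zaremba (1970).

If $\kappa=1$ and $dT\ge2$, then $1/\gamma=1+2d/\alpha\le d_T$. The backward term then dominates in Theorem 2(1), and we obtain the exact order.

**Corollary 1.** *Let $dT\ge2$, and assume (P) and (R) with $\kappa=1$. If all inputs have discrepancy at most $\delta$, then $\mathcal E\le C\delta^{1/d_T}$, and this order cannot be improved. For QMC point sets of size $N=M$, the worst-case error is $N^{-1/d_T}$ up to logarithmic factors.*

### 4.4 Scrambled nets

The point set of Theorem 3 is adversarial. We now show that the same exponent governs standard randomised constructions, including scrambled Sobol' points.

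A $(q,m,s)$-net in base $b$ is a set of $b^m$ points in $[0,1)^s$ with exactly $b^q$ points in each $b$-adic box of volume $b^{q-m}$. Fix the forward pass, and let $\tilde u^{1:M}$, $M=b^m$, be a nested uniform scramble (Owen, 1997) of an arbitrary $(q,m,T+1)$-net. Put

$$V_M=\sup_B\operatorname{Var}\big\{\mathcal S(\tilde x_{0:T}^{1:M})(B)\big\},$$

where $B$ ranges over boxes. Constants may now also depend on $b$ and $q$.

**Theorem 4.**

1. *Under (R) and (P), $V_M\le CM^{-1}\big(M^{-1/d_T}+\delta_F^\gamma\big)$.*
2. *In the model (4), if $M\ge C$ and $\delta_F\le M^{-1+1/(2d_T)}$, then $V_M\ge cM^{-1-1/d_T}$.*

The proof is in Appendix B.8. In the model (4), with $d\ge2$ and QMC forward inputs of size $N=M$, it follows that $V_M$ has exact order $M^{-1-1/d_T}$. The analogous upper bounds for $T=0$, where $d_T=d$, are in He and Owen (2016).

Independent uniform inputs give $V_M\le1/(4M)$. For $d=2$, $\alpha=1$ and $T=9$, a scrambled net improves the exponent by only $1/2046$. This agrees with the numerical finding of GC that independent inputs do about as well as QMC inputs in the backward pass, although their model and test function differ from ours.

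### 4.5 A rounded backward step

The geometric growth of $d_T$ can be avoided. Let $r$ be the largest power of two not exceeding $\delta_B^{1/\{d(\alpha+T)\}}$. Write $[y]$ for the lower corner of the dyadic cube of side $r$ that contains $y$. In the backward pass, replace $\mathcal M_t^N(\tilde x_t,\cdot)$ by $\mathcal M_t^N([\tilde x_t],\cdot)$. The inputs and the sorting are unchanged, and the outputs are not rounded.

**Proposition 4.** *Under (R) and (P), the rounded algorithm satisfies*

$$\mathcal E\le C\big(\delta_F^\gamma+\delta_B^{\alpha/\{d(\alpha+T)\}}\big).$$

See Appendix B.9 for the proof. In the example above, the deterministic backward exponent changes from $1/2046$ to $1/20$.

## 5 Conclusion

SQMC backward smoothing is consistent under almost everywhere continuity. For non-degenerate Hölder models, its backward step has exact exponent $1/d_T$, which decays geometrically in $T$ unless $d=\alpha=1$. This decay comes from feeding each sampled state, at full precision, into the next quantile function, and rounding removes it.

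Our results are for a fixed horizon, and we have not tracked how the constants depend on $T$. Without (P), the backward exponent for $d\ge2$ is determined only within a factor of two. We do not claim that the forward exponent $\gamma$ or the exponent of Proposition 4 is optimal.

## Appendix A. Properties of the Hilbert curve and of quantile functions

We use the following standard facts (Sagan, 1994; He and Owen, 2016). For each $k\geq 0$, the *level-$k$ intervals* $[i2^{-kd},(i+1)2^{-kd}]$ are in bijection with the half-open dyadic cubes of side $2^{-k}$, called *level-$k$ cubes*. These bijections are nested, and consecutive cubes share a face. The curve $H$ maps each interval onto the closure of its cube, and $|H(z)-H(z')|\le C|z-z'|^{1/d}$.

We define $h(x)$ as the point common to the intervals of all the cubes containing $x$. Then $H(h(x))=x$, so $h$ is injective, and $h$ is continuous off the dyadic hyperplanes. If $h(x)$ is interior to a level-$k$ interval, then $x$ belongs to the corresponding cube. Any run of consecutive level-$k$ cubes equals $h^{-1}(I)$ for some interval $I$.

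A level-$k$ box in $\mathcal X$ is a union of at most $3d\,2^{k(d-1)}$ such runs. Indeed, each maximal run starts either at the first cube of the curve or at a cube in the boundary layer of the box.

We say that an interval $J$ *cuts* a set if it meets both that set and its complement. We write $|J|$ for the length of $J$.

**Lemma 1.** *Let $F$ be a distribution function on $[0,1]$, let $U$ be uniform, and put $J(u,s)=[F^{-1}(u-s),F^{-1}(u+s)]$ for $s\geq 0$.*

*(a) If $F_1$ is a distribution function and $\|F-F_1\|_\infty+|u-u_1|\le s$, then $F_1^{-1}(u_1)\in J(u,s)$.*

*(b) $\mathbb E|J(U,s)|\le2s$.*

*(c) The probability that $J(U,s)$ cuts a given interval is at most $4s$.*

*(d) If $F_N\to F$ weakly, then $F_N^{-1}(u_N)\to F^{-1}(u)$ whenever $u_N\to u$ and $u$ lies outside a countable set depending only on $F$.*

*Proof.* Part (a) follows from the definition of $F^{-1}$. The expectation in (b) equals $\int_{1-s}^{1+s}F^{-1}-\int_{-s}^sF^{-1}$, which is at most $2s$.

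For (c), an interval is a difference of two initial segments of $[0,1]$, and $J(U,s)$ must cut one of them. The preimage of an initial segment under $F^{-1}$ is a half-line, possibly empty or all of $\mathbb R$. Each segment is therefore cut with probability at most $2s$.

For (d), quantile functions converge at every continuity point of $F^{-1}$ in $(0,1)$ (van der Vaart, 1998, Lemma 21.2). Monotonicity allows $u$ to be replaced by $u_N$. ∎

## Appendix B. Proofs

### B.1 Forward pass: proof of Proposition 1

Let $t\ge1$, $\|f\|_\alpha\le1$, and let $B$ be a box. Put

$$\Theta(u,v)=G_t(\hat x,x)f(x)1_B(x),\qquad \hat x=\Psi(\widehat{\mathbb Q}^N_{t-1},u),\quad x=F_{m_t}^{-1}(\hat x,v).$$

For $1/r\in\mathbb N$, divide $[0,1)^{1+d}$ into $r^{-2d}$ cells with sides $r^d,r,\dots,r$. Let $(U,V)$ be uniform, and let $O$ be the oscillation of $\Theta$ on the cell containing $(U,V)$. Bounding $\Theta$ above and below on each cell gives

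$$\Big|\frac1N\sum_{n}\Theta(u_t^n,v_t^n)-\lambda(\Theta)\Big|\le\mathbb E O+C\delta_Fr^{-2d}.$$

We construct $R_i$, a function of $(U,V_{1:i})$, which bounds the distance between the value of $(\hat x,x_{1:i})$ at $(U,V)$ and its value at any other point of the cell. Take $R_0=C|J(U,r^d)|^{1/d}$, where $J$ refers to the distribution function used for resampling. By Lemma 1(b) and Jensen's inequality, $\mathbb ER_0\le Cr$.

For $1\le i\le d$, set

$$s_i=r+CR_{i-1}^\kappa,\qquad J_i=J(V_i,s_i),\qquad R_i=R_{i-1}+|J_i|,$$

where $J$ now refers to the $i$th conditional distribution function used at $(U,V)$. By (R) and Lemma 1(a), all values of $x_i$ on the cell lie in $J_i$. Conditioning on $(U,V_{1:i-1})$, Lemma 1(b) and Jensen's inequality give $\mathbb Es_i+\mathbb ER_i\le Cr^{\kappa^i}$.

If no $J_i$ cuts the $i$th side of $B$, then $O\le CR_d^\alpha$. By Lemma 1(c), it follows that $\mathbb EO\le Cr^{\alpha\kappa^d}$. Taking $r$ of order $\delta_F^{1/(2d+\alpha\kappa^d)}$, we find that the integration error is at most $C\delta_F^\gamma$. The same argument without $\hat x$ applies at $t=0$.

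Next, $\lambda(\Theta)=\widehat{\mathbb Q}_{t-1}^N(f^*)$, where

$$f^*(x)=\int_Bk_t(x,y)g_t(y)f(y)\,\mathrm dy.$$

We have $\|f^*\|_\alpha\le C$ and $\mathbb Q_{t-1}(f^*)=(Z_t/Z_{t-1})\,\mathbb Q_t(f1_B)$. By induction on $t$, the average of $\Theta$ is thus within $C\delta_F^\gamma$ of $(Z_t/Z_{t-1})\,\mathbb Q_t(f1_B)$. The choice $f1_B=1$ gives the same estimate for the average unnormalised weight. Taking the ratio proves the result for small $\delta_F$. Otherwise the result is trivial. ∎

### B.2 Backward decomposition: proof of Proposition 2

The time-$t$ marginal of $\widetilde{\mathbb Q}_T$ is at most $C\mathbb Q_t$, because the potentials are bounded. Also,

$$\mathbb Q_t(\nu_t<3\tau)\le C\int g_t\nu_t1\{\nu_t<3\tau\}\,\mathrm d\lambda\le C\tau.$$

This proves the first assertion.

For any probability measure $\pi$ and any $0\le f\le1$, we have

$$\nu_{t,\pi}(y)\{\mathcal M_{t,\pi}(y,f)-\mathcal M_{t,\pi}(y',f)\}=\pi\Big(\{k_t(\cdot,y)-k_t(\cdot,y')\}\{f-\mathcal M_{t,\pi}(y',f)\}\Big).$$

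Hence, when $\nu_{t,\pi}(y)>0$,

$$|\mathcal M_{t,\pi}(y,f)-\mathcal M_{t,\pi}(y',f)|\le\frac{C|y-y'|^\alpha}{\nu_{t,\pi}(y)}.\tag{5}$$

We also have $\|\nu_t^N-\nu_t\|_\infty\le C\rho$. We may assume that this bound is at most $\tau$, since otherwise $e(\tau)\ge c$ and there is nothing to prove.

Let $\chi_t=\min\{1,(\nu_t/\tau-2)_+\}$. Where $\chi_t>0$, both $\nu_t$ and $\nu_t^N$ exceed $\tau$. For a box $B=\prod_tB_t$, put $f_0=f_0^N=1$ and

$$f_t=\chi_t\,\mathcal M_t(\cdot,f_{t-1}1_{B_{t-1}}),\qquad f_t^N=\chi_t\,\mathcal M_t^N(\cdot,f_{t-1}^N1_{B_{t-1}}).$$

These functions take values in $[0,1]$, and (5) gives $\|f_t\|_\alpha\le C/\tau$. With $f=f_{t-1}1_{B_{t-1}}$,

$$\nu_t^N(y)\{\mathcal M_t^N(y,f)-\mathcal M_t(y,f)\}=(\widehat{\mathbb Q}_{t-1}^N-\mathbb Q_{t-1})\Big(k_t(\cdot,y)\{f-\mathcal M_t(y,f)\}\Big).$$

The right side has modulus at most $C\rho/\tau$. Therefore

$$\|f_t^N-f_t\|_\infty\le\|f_{t-1}^N-f_{t-1}\|_\infty+C\rho/\tau^2.$$

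Writing $\chi=\prod_{t=1}^T\chi_t(x_t)$, we obtain

$$|(\widetilde{\mathbb Q}_T^N-\widetilde{\mathbb Q}_T)(\chi1_B)|=|\widehat{\mathbb Q}_T^N(f_T^N1_{B_T})-\mathbb Q_T(f_T1_{B_T})|\le C\rho/\tau^2.$$

Now $\widetilde{\mathbb Q}_T(1-\chi)\le e(\tau)$, so the choice $B=\mathcal X^{T+1}$ gives $\widetilde{\mathbb Q}_T^N(1-\chi)\le Ce(\tau)$. Both remaining bounds follow, because $\chi=0$ whenever some $\nu_t^N(x_t)<\tau$. ∎

### B.3 Stability: proof of Proposition 3

Let $U$ be uniform on $[0,1)^{T+1}$ and $X=\Phi(U)$. Let $F_t$ be the distribution function of $h$ that is inverted at step $t$ when the input is $U$. It depends only on $U_{t+1:T}$. Define recursively

$$s_T=K\eta_T,\qquad J_t=[F_t^{-1}(U_t-s_t),F_t^{-1}(U_t+s_t)],\qquad s_{t-1}=K\eta_{t-1}+\frac C\tau|J_t|^{1/\beta}.$$

Then $s_t$ also depends only on $U_{t+1:T}$.

Suppose that $\nu_t^N(X_t)\ge\tau$ for all $t\ge1$, and let $|u_t-U_t|\le K\eta_t$ for all $t$. We claim that $\tilde x=\Phi(u)$ satisfies $h(\tilde x_t)\in J_t$ for all $t$. This is clear at $T$. If it holds at $t$, then $|\tilde x_t-X_t|\le C|J_t|^{1/d}$. By (5), the two distribution functions used at step $t-1$ differ by at most $C|J_t|^{1/\beta}/\tau$. Lemma 1(a) then gives the claim at $t-1$.

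By Lemma 1(b) and Jensen's inequality,

$$\mathbb Es_{t-1}\le K\eta_{t-1}+\frac C\tau(\mathbb Es_t)^{1/\beta}.$$

With (3), this yields $\mathbb Es_t\le C_K\eta_t\le C_K\varepsilon^d$.

Write $B=\prod_tB_t$. By Appendix A, $B_t$ is the preimage under $h$ of at most $3d\,\varepsilon^{1-d}$ intervals. By Lemma 1(c), the probability that $J_t$ cuts one of them is at most $C_K\varepsilon$. If no cut occurs at any time, and all $\nu_t^N(X_t)\ge\tau$, then $U\notin\partial_{K\eta}\Phi^{-1}(B)$. Since $X$ has law $\widetilde{\mathbb Q}_T^N$, Proposition 2 completes the proof. ∎

### B.4 Consistency: proof of Theorem 1

Index the inputs by $N$, and write $\Rightarrow$ for weak convergence. We use the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) in the following form. Suppose that $\pi_N\Rightarrow\pi$ and that, for $\pi$-almost every $x$, we have $f_N(x_N)\to f(x)$ whenever $x_N\to x$. Then the image of $\pi_N$ under $f_N$ converges weakly to the image of $\pi$ under $f$.

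If $\pi_N\Rightarrow\pi$ and $\pi$ is absolutely continuous, then $F_{\pi_N,h}\to F_{\pi,h}$ weakly, because $h$ is almost everywhere continuous. By Lemma 1(d) and the continuity of $H$,

$$\Psi(\pi_N,u_N)\to\Psi(\pi,u)\quad\text{whenever }u_N\to u,\tag{6}$$

for all $u$ outside a countable set depending only on $\pi$.

*Forward pass.* The mapping theorem gives $\mathcal S(x_0^{1:N})\Rightarrow m_0$. Since $G_0$ is bounded and almost everywhere continuous, $\widehat{\mathbb Q}_0^N\Rightarrow\mathbb Q_0$.

Suppose that $\widehat{\mathbb Q}_{t-1}^N\Rightarrow\mathbb Q_{t-1}$. For uniform $(U,V)$, the pair $(\Psi(\mathbb Q_{t-1},U),V)$ has an absolutely continuous law. It is therefore almost surely a continuity point of $F_{m_t}^{-1}$. By (6) and the mapping theorem, the empirical measure of the pairs $(\hat x_{t-1}^n,x_t^n)$ converges weakly to $\mathbb Q_{t-1}(\mathrm dx)m_t(x,y)\,\mathrm dy$. This limit is absolutely continuous, and $G_t$ has positive integral against it. Weighting by $G_t$ gives $\widehat{\mathbb Q}_t^N\Rightarrow\mathbb Q_t$.

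*Backward pass.* Let $Y_t$ be the set of $y$ such that $\nu_t(y)>0$ and $k_t$ is continuous at $(x,y)$ for almost every $x$. By Fubini's theorem, $\mathbb Q_t(Y_t)=1$.

Let $y_N\to y\in Y_t$, and let $f$ be bounded and continuous. Apply the mapping theorem to the uniformly bounded functions $k_t(\cdot,y_N)f$. This gives

$$\widehat{\mathbb Q}_{t-1}^N\big(k_t(\cdot,y_N)f\big)\to\mathbb Q_{t-1}\big(k_t(\cdot,y)f\big).$$

Thus $\mathcal M_t^N(y_N,\cdot)\Rightarrow\mathcal M_t(y,\cdot)$, and the limit is absolutely continuous.

Write $\Phi_N$ for the backward map, and $\Phi_\infty$ for the same map built from $\mathbb Q_T$ and the kernels $\mathcal M_t$. By (2), the image of $\lambda$ under $\Phi_\infty$ is $\widetilde{\mathbb Q}_T$. For almost every $u$, the trajectory $x_{0:T}=\Phi_\infty(u)$ satisfies $x_t\in Y_t$ for all $t\ge1$, and no $u_t$ lies in the exceptional set of (6) for the measure used at step $t$. For such $u$, backward induction shows that $\Phi_N(u_N)\to\Phi_\infty(u)$ whenever $u_N\to u$.

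The mapping theorem now gives $\mathcal S(\tilde x_{0:T}^{1:M})\Rightarrow\widetilde{\mathbb Q}_T$. The limit has a continuous distribution function, so the distribution functions converge uniformly. Hence $\mathcal E\to0$. ∎

### B.5 Upper bound: proof of Theorem 2

Take $\varepsilon=2^{-k}$ and $\eta$ as in (3). Let $B$ be a level-$k$ box and $A=\Phi^{-1}(B)$. By Proposition 3, there is $\varepsilon'=C\{\varepsilon+e(\tau)\}$ with $\lambda(\partial_{2\eta}A)\le\varepsilon'$ and $\eta_0\le\varepsilon'$.

Choose a regular grid on $[0,1)^{T+1}$ whose $t$th side lies in $[\eta_t/2,\eta_t]$, and let $v$ be the volume of a cell. Call a cell *inner* if it is contained in $A$, and *mixed* if it meets both $A$ and its complement.

Every mixed cell is contained in $\partial_{2\eta}A$. So is every inner cell that is followed, in the direction of $u_0$, by a cell that is not inner. There are at most $\varepsilon'/v$ cells of these two types. There are also at most $\varepsilon'/v$ columns of cells in the direction of $u_0$.

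Merge consecutive inner cells within each column. The union of the inner cells, and the union of the inner and mixed cells, then each consist of at most $2\varepsilon'/v$ disjoint boxes. These two sets bracket $A$, and their volumes differ by at most $\varepsilon'$. Therefore

$$|\mathcal S(\tilde u^{1:M})(A)-\lambda(A)|\le\varepsilon'+2\varepsilon'\delta_B/v.$$

The marginals of $\widetilde{\mathbb Q}_T$ have bounded densities. An arbitrary box thus lies between level-$k$ boxes $B^-$ and $B^+$, the first possibly empty, with

$$\widetilde{\mathbb Q}_T(B^+\setminus B^-)\le C\varepsilon.\tag{7}$$

Since $\lambda(A)=\widetilde{\mathbb Q}_T^N(B)$, Proposition 2 gives

$$\mathcal E\le C\{\varepsilon+e(\tau)\}\Big(1+\frac{\delta_B}{\eta_0\cdots\eta_T}\Big).$$

Under (P), fix $\tau\le1$ with $3\tau\le\min_t\inf\nu_t$. Then $e(\tau)\le C\rho$, and $\eta_0\cdots\eta_T$ is a constant multiple of $\varepsilon^{d_T}$. Choosing $\varepsilon$ of order $\delta_B^{1/d_T}$ and using Proposition 1 proves part 1.

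In general, take $\tau=\varepsilon$. Then $\eta_t=\varepsilon^{a_t}$ with $a_t=d\beta^t+\sum_{j=1}^t\beta^j$, so that $\eta_0\cdots\eta_T=\varepsilon^{d_T'}$. Choosing $\varepsilon$ of order $\max(\rho^{1/3},\delta_B^{1/d_T'})$ proves the bound in part 2. If $d\ge2$, then $\sum_{j=1}^t\beta^j\le2\beta^t\le d\beta^t$, whence $d_T'\le2d_T$. ∎

### B.6 A test function for the lower bounds

Theorems 3 and 4(2) both follow from the next proposition.

**Proposition 5.** *Consider the model (4) and fix an integer $b\ge2$. There are $c,C>0$ and an integer $j\ge1$ with the following property. Let $0<\eta_0\le c$, $\eta_t=\eta_0^{\beta^t}$ and $\delta_F\le c\eta_T$. Then there exist integers $l_t\geq 0$ with $\eta_t\le b^{-l_t}\le C\eta_t$, a box $B$ that constrains only one coordinate of $x_0$, by an upper bound, and a function $\psi$ on $[0,1)^{T+1}$, such that:*

*(a) On each cell of the grid with sides $b^{-l_0},\dots,b^{-l_T}$, either $\psi=0$ or*

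$$\psi(u)=\pm\prod_{t=0}^T(1_{I_t^1}-1_{I_t^0})(u_t),$$

*where $I_t^0$ and $I_t^1$ are distinct $b$-adic intervals of length $b^{-l_t-j}$ inside the $t$th side of the cell.*

*(b) With $A=\Phi^{-1}(B)$,*

$$\int_A\psi=2^{-(T+1)}\int\psi^2\ge c\,\eta_0^{1/d}.$$

In each of many cells, we shall choose two values for every input coordinate. Among the resulting $2^{T+1}$ corners, an odd number will belong to $A$. Throughout the proof, $\eta_0$ and $\delta_F/\eta_T$ are taken small compared with the constants that appear.

#### B.6.1 Preliminary computations

Put $a(x)=x_1-\frac12$ and $\varphi(z)=w(H(z)_1)$. For $|\theta|\le\frac12$, let

$$F_t(\theta;z)=\frac{\widehat{\mathbb Q}_t^N\big((1+\theta a)1\{h\le z\}\big)}{\widehat{\mathbb Q}_t^N(1+\theta a)}.$$

With $z_t=h(\tilde x_t)$ and $\theta_{T+1}=0$, the backward pass reads

$$z_t=F_t^{-1}(\theta_{t+1};u_t),\qquad \theta_t=\varphi(z_t).$$

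In the model (4) we have $x_t^n=v_t^n$, so the unweighted particles have discrepancy at most $\delta_F$. Under $F_t(\theta;\cdot)$, each particle has mass between $1/(3N)$ and $3/N$.

An interval of length $\ell$ contains a Hilbert interval, of some level, of length at least $c\ell$. It also meets at most three Hilbert intervals of a level whose length is at most $C\ell$. Its mass therefore lies between $c\ell-C\delta_F$ and $C\ell+C\delta_F$. Every atom has mass at most $C\delta_F$. Consequently, for a constant $\Lambda\ge1$, all $u\in[0,1)$ and all $z\in[0,1]$,

$$\Lambda^{-1}|u-F_t(\theta;z)|-\Lambda\delta_F\le|F_t^{-1}(\theta;u)-z|\le\Lambda|u-F_t(\theta;z)|+\Lambda\delta_F.\tag{8}$$

Moreover, $F_t^{-1}(\theta;u)\le z$ if and only if $u<F_t(\theta;z)$.

A direct calculation gives, for $\theta\neq\theta'$,

$$\frac{F_t(\theta;z)-F_t(\theta';z)}{\theta-\theta'}=\frac{\widehat{\mathbb Q}_t^N\big(\{a-\widehat{\mathbb Q}_t^N(a)\}1\{h\le z\}\big)}{\widehat{\mathbb Q}_t^N(1+\theta a)\,\widehat{\mathbb Q}_t^N(1+\theta'a)}.\tag{9}$$

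The denominator lies in $[9/16,25/16]$. For every $k$, the set $\{h\le z\}$ consists of level-$k$ cubes and part of one more. By Proposition 1, the numerator therefore differs from $\lambda(a1\{h\le z\})$ by at most $C(2^{kd}\delta_F^\gamma+2^{-kd})$.

The function $z\mapsto\lambda(a1\{h\le z\})$ is continuous. It is nonzero at $z=2^{-d}$, because $a$ has constant sign on each level-1 cube. Hence there is a fixed non-degenerate compact interval $I^*\subset(0,1)$ such that, for small $\delta_F$:

$$\text{for } z\in I^*\text{, the quotient (9) has a fixed sign and modulus in }[c,C].\tag{10}$$

The quotient (9) is bounded for all $z$. Together with (8), this gives

$$|F_t^{-1}(\theta;u)-F_t^{-1}(\theta';u')|\le C(|u-u'|+|\theta-\theta'|+\delta_F).\tag{11}$$

Next, for every interval $I\subset[0,1]$,

$$c|I|^{1/\beta}\le\operatorname{osc}_I\varphi\le C|I|^{1/\beta}.\tag{12}$$

The upper bound is Hölder continuity. For the lower bound, $H(I)$ contains a dyadic cube of side $2^{-n}\ge c|I|^{1/d}$. It suffices to see that $w$ oscillates by at least $c2^{-n\alpha}$ on each dyadic interval of length $2^{-n}$. This is clear for $\alpha=1$. For $\alpha<1$, the terms of index less than $n$ are affine on that interval, and those of index greater than $n$ vanish at its ends and midpoint. The value of $w$ at the midpoint thus exceeds the average of its values at the ends by $(1-2^{-\alpha})2^{-n\alpha}/2$.

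**Lemma 2.** *Given $0<p<p'$, there are $W>p'$ and $c_0>0$ with the following property. Every interval $[\bar z,\bar z+W\eta]\subset[0,1]$ contains a point $z^*\ge\bar z+p'\eta$ such that, for one sign $\varsigma\in\{-1,1\}$,*

$$\varsigma\{\varphi(z^*)-\varphi(z)\}\ge c_0\eta^{1/\beta}\qquad\text{for all }z\in[\bar z,z^*-p\eta].$$

*The reflected statement holds on $[\bar z-W\eta,\bar z]$.*

*Proof.* Let $\omega(s)$ be the oscillation of $\varphi$ on $[\bar z,\bar z+s\eta]$. By (12), there is an integer $n$, depending only on $p$, $p'$ and the constants in (12), such that $W=p'+np$ satisfies $\omega(W)-\omega(p')\ge\eta^{1/\beta}$.

Hence $\omega(s+p)-\omega(s)\ge\eta^{1/\beta}/n$ for some $s\in[p',W-p]$. Between $\bar z+s\eta$ and $\bar z+(s+p)\eta$, either the running maximum of $\varphi$ increases or its running minimum decreases by at least $\eta^{1/\beta}/(2n)$. Take for $z^*$ a point where the new extreme is attained. Since $z^*-p\eta\le\bar z+s\eta$, the claim follows. The reflected case is identical. ∎

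#### B.6.2 Proof of Proposition 5

A *configuration above $t$* is a choice of two numbers $u_s^0,u_s^1$ for each $s>t$. Its corners are indexed by $\sigma\in\{0,1\}^{T-t}$, and $\mathbf 1$ denotes the corner whose entries all equal one. Let $\theta^\sigma$ be the value of $\theta_{t+1}$ at the corner $\sigma$.

Call the configuration *separated* if the differences $\theta^\sigma-\theta^{\mathbf 1}$, $\sigma\ne\mathbf 1$, have a common sign and moduli between $c\eta_t$ and $C\eta_t$. The constants here depend on $t$ but not on the configuration. The empty configuration above $T$ is separated.

By (10), for a separated configuration and $z\in I^*$, the differences

$$\Delta^\sigma(z)=F_t(\theta^\sigma;z)-F_t(\theta^{\mathbf 1};z),\qquad\sigma\ne\mathbf 1,\tag{13}$$

have a common sign, independent of $z$. Their moduli lie in $[c'\eta_t,C'\eta_t]$ for constants $0<c'\le C'$.

*Step 1: extending a separated configuration above $t\ge1$.* Suppose that the sign in (13) is positive, or that $t=T$. For $z^*\in I^*$, consider

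$$u_t^1=F_t(\theta^{\mathbf 1};z^*),\qquad u_t^0=u_t^1-\eta_t.\tag{14}$$

At every corner of the extended configuration other than $\mathbf 1$, the difference $F_t(\theta_{t+1};z^*)-u_t$ lies between $\min(1,c')\eta_t$ and $(1+C')\eta_t$. By (8), there are constants $0<p<p'$, independent of $z^*$ and of the configuration, such that

$$|z_t-z^*|\le\Lambda\delta_F\ \text{ at }\mathbf 1,\qquad z_t\in[z^*-p'\eta_t,\ z^*-p\eta_t]\ \text{ at all other corners}.\tag{15}$$

Take $W$ from Lemma 2, and choose the largest integer $l_t$ with $b^{-l_t}\ge\{2\Lambda(W+1)+4\}\eta_t$. The interval

$$[F_t(\theta^{\mathbf 1};\min I^*),\ F_t(\theta^{\mathbf 1};\max I^*)]$$

has length at least $c$. It therefore contains at least $c/\eta_t$ intervals $S$ of the $b$-adic grid of mesh $b^{-l_t}$.

Fix such an $S$, and let $\bar z$ be the image of its midpoint under $F_t^{-1}(\theta^{\mathbf 1};\cdot)$. Then $\bar z\in I^*$. If $|z-\bar z|\le W\eta_t$, then (8) shows that $F_t(\theta^{\mathbf 1};z)$ lies in $S$, at distance at least $2\eta_t$ from its ends. In particular, $[\bar z-W\eta_t,\bar z+W\eta_t]$ contains neither end of $I^*$, and so is contained in $I^*$.

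Choose $z^*$ by Lemma 2 with $\eta=\eta_t$, and define $u_t^0,u_t^1\in S$ by (14). Recall that $\eta_t^{1/\beta}=\eta_{t-1}$. By (15) and Lemma 2, at all corners other than $\mathbf 1$, the value $\theta_t=\varphi(z_t)$ lies on the same side of $\varphi(z^*)$, at a distance between $c_0\eta_{t-1}$ and $C\eta_{t-1}$. At the corner $\mathbf 1$ it is within $C\delta_F^{1/\beta}\le c_0\eta_{t-1}/2$ of $\varphi(z^*)$. The extended configuration is thus separated.

If the sign in (13) is negative, take $u_t^0=u_t^1+\eta_t$ and use the reflected form of Lemma 2.

Applying this step for $t=T,\dots,1$ produces at least $c/(\eta_1\cdots\eta_T)$ separated configurations above $0$. They lie in distinct cells of the grid for $u_{1:T}$.

*Step 2: the last coordinate.* Choose $k$ with $K\eta_0\le2^{-kd}<2^dK\eta_0$, where $K$ is a large constant fixed below. The interval $I^*$ contains at least $c2^{kd}$ endpoints of level-$k$ intervals. At each of them, the two adjacent cubes are separated by one of the fewer than $d2^k$ hyperplanes $\{x_i=n2^{-k}\}$.

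Some hyperplane therefore separates the two cubes at no fewer than $c2^{k(d-1)}$ of these endpoints. Call these endpoints *crossings*, and let $B$ be the corresponding box $\{x_{0,i}<n2^{-k}\}$.

Fix a configuration from Step 1 and a crossing $z^*$. Suppose that the sign in (13) is positive; the other case is symmetric. Choose the largest integer $l_0$ with $b^{-l_0}\ge(1+6C')\eta_0$, and put

$$u_0^1=F_0(\theta^{\mathbf 1};z^*)+c'\eta_0/2,\qquad u_0^0=u_0^1\pm2C'\eta_0.$$

The sign is chosen so that the two numbers lie in the same grid interval. They belong to $(0,1)$ because $I^*$ is bounded away from $0$ and $1$.

At every corner, $|u_0-F_0(\theta_1;z^*)|$ lies between $c'\eta_0/2$ and $3C'\eta_0$. By (8), there are constants $0<p_0<p_0'$, independent of $K$, such that $p_0\eta_0\le|z_0-z^*|\le p_0'\eta_0$ at every corner. Furthermore:

- among the corners with $\sigma_0=1$, only $\mathbf 1$ has $z_0>z^*$;
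- at all corners with $\sigma_0=0$, the point $z_0$ lies on the same side of $z^*$.

Take $K>p_0+p_0'$. Then each $z_0$ is interior to one of the two level-$k$ intervals adjacent to $z^*$. Membership of a corner in $A$ is thus determined by the side of $z^*$ on which $z_0$ lies. Since $T\ge1$, an alternating sum of a constant over $\{0,1\}^T$ vanishes. Therefore

$$\sum_{\sigma\in\{0,1\}^{T+1}}(-1)^{\sigma_0+\dots+\sigma_T}\,1_A(u_0^{\sigma_0},\dots,u_T^{\sigma_T})=\pm1.\tag{16}$$

Distinct crossings are at least $K\eta_0$ apart. For $K$ large, the lower bound on the mass of an interval in B.6.1 shows that they give distinct grid intervals for $u_0$. We have thus obtained (16) in at least

$$\frac{c\,2^{k(d-1)}}{\eta_1\cdots\eta_T}\ \ge\ \frac{c\,\eta_0^{1/d}}{\eta_0\cdots\eta_T}\tag{17}$$

distinct cells.

*Step 3: replacing points by intervals.* Let $\zeta\le1$, and suppose that $|u_t-u_t'|\le\zeta\eta_t$ for all $t$ and that $\delta_F\le\zeta\eta_T$. Backward induction using (11) and (12) gives

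$$|z_t(u)-z_t(u')|\le C\zeta^{\beta^{t-T}}\eta_t.$$

Fix $\zeta$ so small that the bound at $t=0$ is less than $p_0\eta_0$.

Let $I_t^i$ be the $b$-adic interval of length $b^{-l_t-j}$ containing $u_t^i$. Choose the constant $j$ so large that this length is at most $\zeta\eta_t$ and that $I_t^0\ne I_t^1$. Then $1_A$ is constant on each box $\prod_tI_t^{\sigma_t}$.

On each selected cell, define $\psi$ as in (a), with the sign that makes $\int_A\psi$ positive there. Set $\psi=0$ elsewhere. By (16), each selected cell contributes $v'=\prod_tb^{-l_t-j}$ to $\int_A\psi$, and it contributes $2^{T+1}v'$ to $\int\psi^2$. Since $v'\ge c\,\eta_0\cdots\eta_T$, part (b) follows from (17). ∎

### B.7 Deterministic lower bound: proof of Theorem 3

We first discretise a measure while controlling the mass of one prescribed set. The proof follows the halving argument of Aistleitner et al. (2017). It uses Theorem 1 of Nikolov (2017): for $s\ge2$, any $n\ge 2$ points of $\mathbb R^s$ can be coloured $\pm1$ so that the sum of the colours in each orthant $\{y\le x\}$ has modulus at most $C_s(\log n)^{s-1/2}$. By inclusion and exclusion, the same holds for boxes.

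**Lemma 3.** *Let $\mu$ be an absolutely continuous probability measure on $[0,1)^s$, $s\ge2$, let $A$ be a Borel set and let $M\ge2$. There is a point set $u^{1:M}$ with*

$$\|\mathcal S(u^{1:M})-\mu\|_{\mathrm E}\le C_sM^{-1}(\log M)^{s-1/2},\qquad|\mathcal S(u^{1:M})(A)-\mu(A)|\le1/M.$$

*Proof.* Suppose first that $\mu(A)=1$, and let $n\ge1$. By the Glivenko–Cantelli theorem, for $i$ large there are $2^in$ distinct points of $A$ whose empirical measure is within $1/n$ of $\mu$ in the extreme norm.

Given an even number $n'$ of points, take Nikolov's colouring. Equalise the two colour classes by recolouring at most $C_s(\log n')^{s-1/2}$ points, and keep one class. This changes the empirical measure by at most $C_s(\log n')^{s-1/2}/n'$. After $i$ halvings we have $n$ points of $A$, and the total error is at most $C_s(\log2n)^{s-1/2}/n$.

In general, apply this to $\mu(\cdot\mid A)$ with $\lfloor M\mu(A)\rfloor$ points, and to $\mu(\cdot\mid A^c)$ with the remaining points. A part that receives no points is omitted. ∎

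Now apply Proposition 5 with $b=2$ and $\eta_0=c_1\delta^{d/d_T}$. The product $\eta_0\cdots\eta_T$ equals $c_1^{d_T/d}\delta$. Choose $c_1$ so that the volume $v$ of a cell is at most $2^{-(T+2)}\delta$. Since $d\beta^T\le d_T-1$, we have $\eta_T\ge c\,\delta^{1-1/d_T}$. The condition on $\delta_F$ in Proposition 5 therefore holds for small $\delta$.

Let $R=\prod_tR_t$ be a box. By Proposition 5(a), a cell contributes nothing to $\int_R\psi$ unless, for every $t$, its $t$th side cuts $R_t$. At most $2^{T+1}$ cells do so. Hence

$$\Big|\int_R\psi\Big|\le2^{T+1}v\le\delta/2.$$

As $|\psi|\le1$ and $\int\psi=0$, the measures $\mu^\pm=(1\pm\psi)\lambda$ are probability measures. They satisfy

$$\|\mu^\pm-\lambda\|_{\mathrm E}\le\delta/2,\qquad\mu^+(A)-\mu^-(A)\ge c\,\delta^{1/d_T}.$$

Lemma 3, with $s=T+1$, turns them into two point sets of discrepancy at most $\delta$. The two corresponding outputs give $B$ masses that differ by at least $c\,\delta^{1/d_T}-2/M$. This is at least $(c/2)\delta^{1/d_T}$ for small $\delta$, because $1/M\le C\delta$ and $d_T\ge2$. At least one of the two masses differs from $\widetilde{\mathbb Q}_T(B)$ by half of this amount. ∎

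### B.8 Scrambled nets: proof of Theorem 4

Put $s=T+1$. We use two results of Owen on the variance $V(f)$ of the average of $f\in L^2$ over a nested uniform scramble. The first is that, for a $(q,m,s)$-net,

$$V(f)\le b^q\Big(\frac{b+1}{b-1}\Big)^s\frac{\|f\|_2^2}{M}\tag{18}$$

(Owen, 1998).

For the second, let $\mathcal V_l$ be the space of functions on $[0,1)$ that are constant on the $b$-adic intervals of length $b^{-l-1}$ and integrate to zero on those of length $b^{-l}$. For a vector $l=(l_0,\dots,l_T)$ of non-negative integers, let $f_l$ be the orthogonal projection of $f$ on $\bigotimes_t\mathcal V_{l_t}$. Let $MP(l)$ be the number of ordered pairs of points of the net, diagonal included, that lie in a common cell of the grid with sides $b^{-l_t}$. The variance formula of Owen (1997), in which all terms are non-negative, gives

$$V(f)\ge\frac1M\sum_l\Gamma_l\|f_l\|_2^2,\qquad\Gamma_l=\frac1{(b-1)^s}\sum_{\sigma\in\{0,1\}^s}b^{|\sigma|}(-1)^{s-|\sigma|}P(l+\sigma)\ge0,\tag{19}$$

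where $|\sigma|$ here denotes the number of ones in $\sigma$.

*Upper bound.* We discard the cells that are integrated exactly, as in He and Wang (2015). We may assume that $M$ is large. Fix $\tau$ as in the proof of Theorem 2(1). Choose $\varepsilon=2^{-k}$ of order $M^{-1/d_T}$ such that the numbers (3) satisfy $\eta_0\cdots\eta_T\ge b^q/M$. Take a $b$-adic grid with sides in $[\eta_t,b\eta_t)$. Each of its cells receives exactly its share of the points.

Given a box $B$, take $B^-$ as in (7). Let $A=\Phi^{-1}(B)$, and let $A'$ be the union of the cells contained in $\Phi^{-1}(B^-)$. By (7) and Propositions 2 and 3,

$$\lambda(A\setminus A')\le\widetilde{\mathbb Q}_T^N(B\setminus B^-)+\lambda\big(\partial_{b\eta}\Phi^{-1}(B^-)\big)\le C(\varepsilon+\rho).$$

Since $V(1_A)=V(1_{A\setminus A'})$, part 1 follows from (18) and Proposition 1.

*Lower bound.* Individual coefficients $\Gamma_l$ may vanish, so we first find a block of resolutions on which they do not. Let $n=2\cdot3^sb^q$. Apply Proposition 5 with

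$$\eta_0^{(i)}=M^{-d/d_T}L^{-i},\qquad i=1,\dots,n+1,$$

where $L$ is a large constant. Its hypotheses hold for large $M$, because $\eta_T^{(i)}\ge cM^{-1+1/d_T}$.

Let $l^{(i)}$ be the resulting resolutions. For $L$ large, $l_t^{(i+1)}\ge l_t^{(i)}+j$ for all $t$, and the cells of resolution $l^{(1)}$ have volume at most $1/M$. The net property then gives $P(l^{(1)})\le b^q$. The function $P$ is non-increasing in each coordinate and is at least one. Hence, for some $i\le n$,

$$P(l^{(i)})-P(l^{(i+1)})\le3^{-s}/2.$$

The coefficients of $P$ in (19) sum to one, and their moduli sum to at most $3^s$. Therefore $\Gamma_l\ge\frac12$ whenever $l_t^{(i)}\le l_t<l_t^{(i)}+j$ for all $t$.

Let $\psi$ and $A$ be given by Proposition 5 for this $i$. By part (a), $\psi$ belongs to the sum of the spaces $\bigotimes_t\mathcal V_{l_t}$ over exactly these $l$. By (19), the Cauchy–Schwarz inequality and part (b),

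$$V_M\ge V(1_A)\ge\frac1{2M}\,\frac{(\int_A\psi)^2}{\int\psi^2}\ge\frac cM\big(\eta_0^{(i)}\big)^{1/d}\ge cM^{-1-1/d_T}.\qquad∎$$

### B.9 Rounded backward step: proof of Proposition 4

Let $\varepsilon=2^{-k}$ be the largest power of two not exceeding $\delta_B^{\alpha/\{d(\alpha+T)\}}$. Then $r\le\varepsilon$, and $r^\alpha$ is of order $\varepsilon$.

By (P), we may assume that $\rho$ is so small that $\nu_t^N\ge c$ everywhere. By (5), rounding changes each backward kernel by at most $Cr^\alpha$ in total variation. By Proposition 2, the image of $\lambda$ under the rounded backward map is therefore within $C(\varepsilon+\rho)$ of $\widetilde{\mathbb Q}_T$ in the extreme norm.

Let $B=\prod_tB_t$ be a level-$k$ box. Prescribe, for each $t\ge1$, the dyadic cube of side $r$ inside $B_t$ that contains $\tilde x_t$. Prescribe also the run of $B_0$ that contains $\tilde x_0$. These choices determine all the distribution functions used by the rounded pass, and each choice restricts one coordinate of $u$ to an interval.

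The preimage of $B$ is thus a disjoint union of at most $3d\,\varepsilon^{1-d}r^{-dT}$ boxes. The integration error on it is at most

$$C\delta_B\,\varepsilon^{1-d-dT/\alpha}\le C\varepsilon.$$

The result follows from (7) and Proposition 1. ∎
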